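# Extreme points of comparative credal sets beyond the singular acyclic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extreme points of the set of probability measures that agree with a number of comparative judgements on a space with $n$ elements. Erreygers and Miranda determined these points for assessments that are both singular and acyclic, and showed that there are then at most $2^{n-1}$ of them. We remove each of these hypotheses. For singular assessments, cyclic or not, we describe all extreme points by counting paths in a digraph, and prove that their maximal number is $2^n(e^{-1}\log_2 n+O(1))$. The maximal number is $e^{2\sqrt n}\,n!$ for acyclic assessments and $2^n n!$ for arbitrary ones, in both cases up to a factor $n^{O(\log\log n)}$.

*Keywords:* Comparative probabilities, credal sets, extreme points, digraphs, alcoved polytopes

## 1. Introduction

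An expert who cannot attach numbers to events may still be able to say which of two events she finds more likely. The study of such *comparative probabilities* goes back to de Finetti [4]. A finite list of comparisons rarely singles out one probability measure. It determines a polytope of them, called a *credal set*, and lower and upper expectations are attained at the extreme points of this polytope. It is therefore natural to ask what these points look like and how many there can be.

For credal sets given by lower probabilities on $n$ atoms, the maximal number of extreme points is $n!$ [5, 16]. For comparisons between singletons it is $2^{n-1}$, as shown by Miranda and Destercke [11]. Erreygers and Miranda [7] considered comparisons between arbitrary events and obtained the general bound $2^n n!$. Their main results [7, Theorems 18 and 19] determine the extreme points, and recover the bound $2^{n-1}$, under two hypotheses: the assessment is *singular*, meaning that the less likely events in the judgements are pairwise disjoint, and its digraph is *acyclic*. They left the general acyclic case open, reporting that they had found no acyclic example with more than $2^n$ extreme points.

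The best earlier lower bound that we know of is implicit in recent work of Castillo and Ferroni [3] on 0/1-polytopes. Read as judgements, their vectors form an acyclic assessment with at least $n!\,n^{-O(\log n)}$ extreme points. This leaves an exponential gap to the upper bound in [7].

In this paper, we determine what happens when one or both hypotheses are dropped. We extend the description of the extreme points to all singular assessments, and show that cycles raise the maximum to $2^n(e^{-1}\log_2 n+O(1))$. For acyclic assessments the maximum is $e^{2\sqrt n}\,n!$, and for arbitrary ones it is $2^n n!$, both up to a factor $n^{O(\log\log n)}$.

Section 2 fixes the terminology and states the main theorem. Singular assessments are treated in Section 3, and acyclic and arbitrary ones in Section 4. Section 5 relates our arguments to work in other fields, and Section 6 lists what remains open. All proofs are deferred to an appendix.

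## 2. Comparative assessments and their digraphs

Let $\mathcal X$ be a set of $n$ atoms. A *comparative assessment* $\mathcal C$ is a set of *judgements* $(A,B)$, with $A,B\subseteq\mathcal X$, each stating that $A$ is at least as likely as $B$. For $p\in\mathbb R^{\mathcal X}$ we write $p(A):=\sum_{x\in A}p(x)$, and $\mathbb I_A$ denotes the indicator of $A$. The credal set of $\mathcal C$ is
$$\mathcal M_{\mathcal C}:=\{p\ge 0: p(\mathcal X)=1,\ p(A)\ge p(B)\text{ for all }(A,B)\in\mathcal C\}.$$

The digraph $\mathcal G_{\mathcal C}$ has node set $\mathcal X$, and has an edge $y\to x$ whenever $y\in A$ and $x\in B$ for some $(A,B)\in\mathcal C$. This is the digraph of [7] with its auxiliary nodes suppressed, which does not affect the presence of directed cycles. We call $\mathcal C$ *acyclic* if $\mathcal G_{\mathcal C}$ has no directed cycle. Equivalently, the atoms can be ordered so that $A$ precedes $B$ in every judgement. We call $\mathcal C$ *singular* if every atom belongs to $B$ for at most one $(A,B)\in\mathcal C$.

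Removing $A\cap B$ from both events, and discarding judgements with $B=\emptyset$, preserves the credal set, singularity and acyclicity. Hence we always assume that $A\cap B=\emptyset\ne B$.

A constraint is *saturated* by $p$ if it holds with equality. We use the following standard criterion. A non-zero vector $p\ge0$ that satisfies all judgements normalises to an extreme point if and only if the judgements and non-negativity constraints that it saturates, read as equations, have a one-dimensional solution space.

*Running example.* Let $\mathcal X:=\{1,\dots,5\}$ and
$$\mathcal C:=\{(\{1\},\{2\}),\ (\{2\},\{3\}),\ (\{2\},\{4\}),\ (\{3,4\},\{1,5\})\}.$$
This assessment is singular, but its digraph contains the cycle $1\to2\to3\to1$.

Let $E_{\rm s}(n)$, $E_{\rm a}(n)$ and $E(n)$ be the maximum of $|\operatorname{ext}(\mathcal M_{\mathcal C})|$ over singular, acyclic and arbitrary assessments on $n$ atoms, respectively.

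**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $n$,*

(i) $\;2^n\big(e^{-1}\log_2 n-2\big)\le E_{\rm s}(n)\le 2^n\big(e^{-1}\log_2 n+6\big)$;

(ii) $\;n^{-C\log\log n}\,e^{2\sqrt n}\,n!\le E_{\rm a}(n)\le 11\,e^{2\sqrt n}\,(n-2)!$;

(iii) $\;n^{-C\log\log n}\,2^n\,n!\le E(n)\le 6\cdot 2^n\,(n-2)!$.

## 3. Singular assessments

Throughout this section, $\mathcal C$ is singular. An atom $x$ is *free* if there is no $(A,B)\in\mathcal C$ with $x\in B$, and we then put $A_x:=\emptyset$. Otherwise there is exactly one such judgement, which we denote by $(A_x,B_x)$. In both cases $A_x$ is the set of direct predecessors of $x$.

### 3.1. Determining the extreme points

Let $\emptyset\ne R\subseteq S\subseteq\mathcal X$. We say that $R$ *roots* $S$ if $S\setminus R$ contains no directed cycle and every atom of $S\setminus R$ has a direct predecessor in $S$. For $r\in R$, we then let $\pi_r(x)$ be the number of directed paths from $r$ to $x$ whose nodes, apart from the first, lie in $S\setminus R$. In particular $\pi_r(r)=1$, and $\pi_r$ vanishes on $R\setminus\{r\}$ and outside $S$.

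**Theorem 2.** *Let $\mathcal C$ be singular. The extreme points of $\mathcal M_{\mathcal C}$ with support $S$ are precisely the normalisations of the following vectors.*

(i) *The vectors $\pi_r$, where $\{r\}$ roots $S$, $|B\cap S|\le1$ for all $(A,B)\in\mathcal C$, and either $r$ is free or $A_r\cap S\neq\emptyset$.*

(ii) *The vectors $\pi_r+(\pi_r(A)-1)\pi_s$, where $(A,B)\in\mathcal C$, the pair $B\cap S=\{r,s\}$ roots $S$, $|B'\cap S|\le 1$ for all other $(A',B')\in\mathcal C$, $\pi_r(A)\ge2$ and $\pi_s(A)=0$.*

Type (ii) requires a directed cycle, and so does type (i) unless $r$ is free. In the acyclic case only the vectors $\pi_r$ with $r$ free remain, and we recover the extreme points of [7, Theorem 18].

*Running example.* Up to normalisation, there are five extreme points. The root $1$ gives $(1,1,1,0,0)$, $(1,1,0,1,0)$ and $(1,1,1,1,0)$. The root $2$ gives in addition $(2,1,1,1,0)$. Finally, $(1,1,1,1,1)$ is of type (ii), with $r=1$ and $s=5$.

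### 3.2. Counting the extreme points

As the example shows, cycles allow different extreme points to share a support. To control this, we call $S\subseteq\mathcal X$ *closed* if $A_x\cap S\neq\emptyset$ for all $x\in S$. We call $(S,r)$ a *critical pair* if $S$ is closed and $A_x\cap S=\{r\}$ for some $x\in S$. Such an $x$ is a *witness* of the pair.

**Lemma 3.** *There are at most $2^n\big(e^{-1}(\lceil\log_2n\rceil+5)+2\big)$ critical pairs.*

Apart from at most one per support, the extreme points come from critical pairs. This yields an upper bound.

**Proposition 4.** *For every $n$, $E_{\rm s}(n)\le 2^n(e^{-1}\log_2n+6)$.*

For a matching example, we place atoms on a circle and compare each of them with the event formed by roughly $\log_2 n$ atoms that precede it.

**Proposition 5.** *For all sufficiently large $n$, $E_{\rm s}(n)\ge 2^n(e^{-1}\log_2n-2)$.*

## 4. Acyclic and arbitrary assessments

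We now drop singularity. The value $2^n$ is exceeded in the acyclic case as soon as atoms may lie on the less likely side of two judgements.

*Example 1.* Take atoms $1,2,3$ and $x_i,y_i$ for $i=1,\dots,10$, so that $n=23$. Make the judgements $(\{1\},\{2\})$ and $(\{2\},\{3\})$ and, for every $i$,
$$(\{1,2\},\{x_i\}),\quad(\{1,2\},\{y_i\}),\quad(\{1,2,3\},\{x_i,y_i\}).$$
The face on which $p(1)=p(2)=p(3)$, rescaled so that $p(1)=1$, is a product of ten pentagons. It has $5^{10}>2^{23}$ extreme points.

### 4.1. An upper bound

We treat two cases together by putting
$$Q_n:=\begin{cases}\{z\in[-1,1]^n: z_j-z_i\le1\text{ for all }i<j\}&\text{in the acyclic case,}\\ [-1,1]^n&\text{in the arbitrary case,}\end{cases}$$
and $W_n:=n!\operatorname{vol}(Q_n)$. In the arbitrary case, $W_n=2^nn!$. In the acyclic case, the integer points of $Q_n$ are exactly the vectors $\mathbb I_A-\mathbb I_B$ in which $A$ precedes $B$.

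**Lemma 6.** *In the acyclic case, $W_n=n!\sum_{k=0}^n\binom nk\frac1{k!}$. Consequently, there is a constant $c>0$ such that*
$$c\,n^{-1/2}e^{2\sqrt n}\,n!\le W_n\le e^{2\sqrt n}\,n!.$$

The next bound adapts the argument of Fleiner, Kaibel and Rote [8] for 0/1-polytopes.

**Proposition 7.** *In both cases, and for all sufficiently large $n$, every assessment on $n$ atoms has at most $11\,W_{n-1}/n$ extreme points.*

### 4.2. A lower bound

For $z\in\mathbb R^N$, put $z_0:=0$. The hyperplanes $z_i-z_j\in\mathbb Z$, with $0\le i<j\le N$, cut $\mathbb R^N$ into simplices of volume $1/N!$, called *alcoves*; see for instance [10]. The vertices of an alcove are obtained from an integer point by adding the $N$ unit vectors one after another in some order, and the alcove contains no other integer point. The polytope $Q_N$ is bounded by such hyperplanes, so it is a union of $W_N$ alcoves.

We need a stable form of the usual quadratic lifting of this triangulation. Let $V_N:=Q_N\cap\mathbb Z^N$ and
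$$H(z):=9N^2+4N\sum_{i=1}^Nz_i-\sum_{0\le i<j\le N}(z_i-z_j)^2 .$$
On $V_N$, the function $H$ takes integer values in $[N^2,13N^2]$.

**Lemma 8.** *Let $h\colon V_N\to\mathbb R$ satisfy $|h-H|\le 1/(4N)$, and let $\sigma\subseteq Q_N$ be an alcove. Let $g$ be the affine function that agrees with $h$ on the vertices of $\sigma$. Then $g>h$ on all other points of $V_N$, and all coefficients of $g$, including the constant term, are positive.*

The coefficients of $g$ will be the masses of $N+1$ atoms. Following an idea of Castillo and Ferroni [3], we encode the heights by $O(\log n)$ auxiliary atoms. Fixing the ratios of their masses, as in [3], would cost a factor of order $n$ for each of them. We instead let these masses range over the vertices of a hyperplane arrangement, which reduces the cost to a factor $O(\log n)$ for all but $O(\log\log n)$ of the auxiliary atoms. The following lemma supplies the arrangement.

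**Lemma 9.** *There is a constant $\gamma>0$ with the following property. If $t$ is sufficiently large and $t\le M\le e^{\gamma t}$, then there are $\xi_1,\dots,\xi_M\in\{-1,1\}^t$ and a set $P\subseteq[-t^2,t^2]^t$ with $|P|\ge\frac12\binom Mt$ such that, for every $\delta\in P$, the vectors $\xi_j$ with $\langle\xi_j,\delta\rangle=1$ span $\mathbb R^t$.*

Together, these lemmas give our lower bound.

**Proposition 10.** *There is a constant $C$ such that, in both cases and for all sufficiently large $n$, some assessment on $n$ atoms has at least $n^{-C\log\log n}\,W_n$ extreme points.*

## 5. Connection with other fields

### 5.1. Leontief systems and Boolean functions

In a singular assessment, every variable has a negative coefficient in at most one constraint. This is the sign pattern of the Leontief substitution systems studied by Veinott [15]. The count of saturated constraints that opens the proof of Theorem 2 is familiar from that setting and from [7, Lemma 16].

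Closed sets are the solutions of a Boolean formula in conjunctive normal form with $n$ clauses, and critical pairs are sensitive edges of this formula. The order of magnitude $2^n\log n$ in Lemma 3 therefore follows from Boppana's bound on average sensitivity [2]. To obtain the sharp constant we use the random process of Paturi, Pudlák and Zane [12], in the way that Scheder and Tan [14] use it for monotone formulas of bounded width. Our formulas need not be monotone or of bounded width, which calls for some additional steps. The example behind Proposition 5 is a cyclic relative of the tribes function of Ben-Or and Linial [1].

### 5.2. Polytopes with small coefficients

A polyhedron in $\mathbb R^n$ with a 0/1 constraint matrix has at most $n!$ vertices [6], and a 0/1-polytope has $O((n-2)!)$ facets [8]. By Theorem 1(ii), acyclic assessments exceed both bounds by a superpolynomial factor. The construction in [3] lifts the standard triangulation of $[0,1]^N$. Ours lifts that of the larger polytope $Q_N$, which accounts for the factors $e^{2\sqrt n}$ and $2^n$. The varying auxiliary masses account for the smaller loss, $n^{O(\log\log n)}$ instead of $n^{O(\log n)}$.

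## 6. Conclusions

The two hypotheses in [7] play very different roles. Singularity alone gives a graphical description of the extreme points, and allowing cycles increases their maximal number only by a factor of order $\log n$. Acyclicity alone permits more than $n!$ extreme points, although the maximum stays exponentially smaller than for arbitrary assessments.

We have not determined the additive constant in Theorem 1(i), and a factor $n^{O(\log\log n)}$ separates the bounds in parts (ii) and (iii). Moreover, the assessments in Proposition 10 contain exponentially many judgements. It would be useful to have similarly precise results for acyclic assessments in which each atom appears on the less likely side of a bounded number of judgements.

## Appendix: Proofs

We use two published probabilistic results.

- *Harris's inequality* [9]. If finitely many events are increasing in a finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.
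- *The Rudelson–Vershynin bound* [13, Theorem 1.2]. There are constants $C_1>0$ and $\rho\in(0,1)$ such that the smallest singular value of a $t\times t$ matrix of independent uniform signs satisfies
$$\Pr(s_{\min}\le\varepsilon t^{-1/2})\le C_1\varepsilon+\rho^t\qquad\text{for all }\varepsilon\ge0.\tag{1}$$

**Proof of Theorem 1.** Part (i) consists of Propositions 4 and 5. Parts (ii) and (iii) follow from Propositions 7 and 10, using Lemma 6 in the acyclic case and $W_n=2^nn!$ in the arbitrary case. ∎

**Proof of Theorem 2.** Suppose that $R$ roots $S$, and consider the equations
$$p(x)=0\quad(x\notin S),\qquad p(x)=p(A_x)\quad(x\in S\setminus R).\tag{2}$$
Each $\pi_r$ solves them, as one sees by splitting paths according to their last edge. Since $S\setminus R$ has no cycle, a solution is determined recursively by its values on $R$. Hence the solutions of (2) are exactly the vectors $p=\sum_{r\in R}p(r)\pi_r$.

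Now let $p$ be an extreme point with support $S$. There are $|S|-1$ saturated judgements whose vectors $\mathbb I_A-\mathbb I_B$ have linearly independent restrictions to $S$. Each has $B\cap S\ne\emptyset$, because otherwise $p(A)=p(B)=0$ and the restriction would vanish. By singularity, these $|S|-1$ non-empty subsets $B\cap S$ of $S$ are pairwise disjoint. There are thus two possibilities.

(a) They are all singletons, and they cover $S$ except for one atom $r$. We put $R:=\{r\}$.

(b) They cover $S$, one of them is a pair $R=\{r,s\}$, and the others are singletons.

In both cases $p$ satisfies (2), so every atom of $S\setminus R$ has a direct predecessor in $S$. Suppose that $S\setminus R$ contains a cycle $x_1\to\dots\to x_k\to x_{k+1}=x_1$. Then $p(x_{i+1})=p(A_{x_{i+1}})\ge p(x_i)$ for all $i$, so equality holds throughout. As $p$ is positive on $S$, this gives $A_{x_{i+1}}\cap S=\{x_i\}$. The corresponding restricted vectors $\mathbb I_{\{x_i\}}-\mathbb I_{\{x_{i+1}\}}$ sum to zero, contradicting their independence. Therefore $R$ roots $S$.

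In case (a), $p=p(r)\pi_r$. Since $B_x\cap S=\{x\}$ for all $x\in S\setminus\{r\}$, no $B$ meets $S$ twice. If $r$ is not free, then $p(A_r)\ge p(r)>0$. So $p$ is of type (i).

In case (b), $p=p(r)\pi_r+p(s)\pi_s$, and the judgement $(A,B)$ with $B\cap S=R$ gives
$$p(r)(\pi_r(A)-1)+p(s)(\pi_s(A)-1)=0.\tag{3}$$
By linear independence, the integers $\pi_r(A)-1$ and $\pi_s(A)-1$ are not both zero. As $p(r),p(s)>0$, they have opposite signs. After exchanging $r$ and $s$ if necessary, $\pi_r(A)\ge2$ and $\pi_s(A)=0$. Then (3) shows that $p$ is of type (ii).

Conversely, a vector of either type is non-negative, has support $S$ and solves (2). It satisfies the judgements with $B\cap S=\emptyset$ trivially, and it saturates $(A_x,B_x)$ for all $x\in S\setminus R$. At most one judgement remains. For type (i) it holds because $\pi_r(A_r)\ge1=\pi_r(B_r)$, and (2) already has a one-dimensional solution space. For type (ii) it is saturated, and (2) and (3) together have a one-dimensional solution space. In both cases we obtain an extreme point. ∎

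**Proof of Lemma 3.** For a closed set $S$, let $R_S$ be the set of atoms $r$ such that $(S,r)$ is critical. For each $r\in R_S$, fix a witness $x(r)$ and put $k_r:=|A_{x(r)}|$. These choices depend on $S$. The map $r\mapsto x(r)$ is injective, since $A_{x(r)}\cap S=\{r\}$.

Let $T_y$, $y\in\mathcal X$, be independent and uniform on $[0,1]$. Call $r\in R_S$ *late* if $T_r>T_y$ for all $k_r$ atoms $y$ in $\{x(r)\}\cup(A_{x(r)}\setminus\{r\})$. This has probability $\lambda_r:=1/(k_r+1)$. Let $f_S$ be the number of late atoms.

Fix distinct values of the $T_y$, and build a random set by visiting the atoms in increasing order of $T_y$. The atom $y$ is *forced* if there is an already included atom $x$ such that $y\in A_x$ and all other atoms of $A_x$ have already been rejected. Forced atoms are included, and the others are included or rejected by a fair coin. If the process has agreed with a closed set $S$ so far, then a forced atom belongs to $S$, and a late atom of $R_S$ is forced. So the outcome is $S$ with probability at least $2^{f_S-n}$. Summing over $S$ and taking expectations gives
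$$\sum_{S\text{ closed}}\mathbb E\,2^{f_S}\le2^n.\tag{4}$$

Next, fix a closed set $S$. Let $\Gamma$ be the graph on $R_S$ that joins $r$ to $x(r)$ whenever $x(r)\in R_S$. Its degrees are at most two. Let $I$ be an independent set of $\Gamma$. For $r\in I$, the set $\{x(r)\}\cup(A_{x(r)}\setminus\{r\})$ is disjoint from $I$, because $A_{x(r)}\setminus\{r\}$ lies outside $S$. Thus the events '$r$ is late', $r\in I$, are increasing in the variables $T_y$ for $y\in I$ and $1-T_y$ for $y\notin I$. By Harris's inequality,
$$\mathbb E\,2^{f_S}=\sum_{I\subseteq R_S}\Pr(\text{all of }I\text{ is late})\ge\sum_{I\text{ independent}}\ \prod_{r\in I}\lambda_r=:Z(\Gamma).$$

Choose $r$ with maximal $\lambda_r$, and let $\Gamma'$ arise from $\Gamma$ by deleting $r$ and its neighbours. Then $Z(\Gamma-r)\le(1+\lambda_r)^2Z(\Gamma')$, and so
$$Z(\Gamma)=Z(\Gamma-r)+\lambda_rZ(\Gamma')\ge\Big(1+\frac{\lambda_r}{(1+\lambda_r)^2}\Big)Z(\Gamma-r).$$
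The factor in brackets is at least $1+1/(k_r+4)\ge\exp(1/(k_r+5))$. Iterating, and using $e^u\ge eu$, we obtain
$$\mathbb E\,2^{f_S}\ge\exp\Big(\sum_{r\in R_S}\frac1{k_r+5}\Big)\ge e\sum_{r\in R_S}\frac1{k_r+5}.$$

Let $n_k$ be the number of critical pairs with $k_r=k$. By (4), $\sum_kn_k/(k+5)\le2^n/e$. Moreover $n_k\le nk2^{n-k}$, since for each $x$ with $|A_x|=k$ there are $k2^{n-k}$ sets that meet $A_x$ exactly once. With $w:=\lceil\log_2n\rceil$, it follows that
$$\sum_kn_k\le(w+5)\sum_k\frac{n_k}{k+5}+\sum_{k>w}\frac{k-w}{k+5}\,n_k\le\frac{(w+5)2^n}{e}+2^n\sum_{j\ge1}j2^{-j}.$$
The last sum equals $2$. ∎

**Proof of Proposition 4.** Consider first the extreme points that saturate every judgement whose event $B$ meets their support. For such a point, the support determines all saturated constraints, and hence the point itself. There are thus at most $2^n$ of them.

By Theorem 2, every other extreme point is of type (i) with a root $r$ that is not free, and it is determined by $(S,r)$. Its support $S$ is closed. The set $S\setminus\{r\}$ is non-empty and has no cycle, so it contains an atom $x$ without a direct predecessor in $S\setminus\{r\}$. Then $A_x\cap S=\{r\}$, and $(S,r)$ is critical. By Lemma 3, the total is at most $2^n(e^{-1}\log_2n+6/e+3)$, and $6/e+3<6$. ∎

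**Proof of Proposition 5.** Let $b:=\lfloor\log_2n\rfloor-1$ and $m:=2^{b+1}\le n$. Identify $m$ of the atoms with $\mathbb Z_m$, and let $\mathcal Y$ consist of the others. We use the singular assessment with the judgements
$$(\{i-b,\dots,i-1\},\{i\})\quad(i\in\mathbb Z_m),\qquad(\mathbb Z_m,\{y\})\quad(y\in\mathcal Y).$$

A *window* is a set of $b$ consecutive residues. For $S\subseteq\mathbb Z_m$, call $(S,r)$ *good* if $S$ meets every window and some window meets $S$ exactly in $r$. A directed cycle winds around $\mathbb Z_m$ in steps of length at most $b$, so it meets every window. Hence, for a good pair and any $Y\subseteq\mathcal Y$, the set $\{r\}$ roots $S\cup Y$, and Theorem 2(i) gives an extreme point $p$ with support $S\cup Y$.

Suppose in addition that $S$ contains three consecutive residues. Then $p$ does not saturate $(A_r,\{r\})$. Indeed, if it did, then $p(x)=p(A_x)$ for all $x\in S$, so $p$ would be non-decreasing around $S$ in cyclic order, and thus constant on $S$. But the last of the three consecutive residues would have at least twice this constant mass. So $r$ is the only atom of the support whose judgement is not saturated, and $p$ determines $(S,r,Y)$.

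At most $m2^m(7/8)^{\lfloor m/3\rfloor}=o(2^m)$ pairs $(S,r)$ lack three consecutive residues. If there are $\mu2^m$ good pairs, we therefore have
$$E_{\rm s}(n)\ge2^n(\mu-o(1)).\tag{5}$$

Let $\theta_k$ be the probability that $k$ fair bits contain no $b$ consecutive zeros. Then $\theta_b=1-2/m$. For $k>b$, considering where the first such run ends gives $\theta_k=\theta_{k-1}-\theta_{k-b-1}/m$. By Harris's inequality,
$$\theta_{k-1}\ge(1-2^{-b})^b\,\theta_{k-b-1}\ge(1-2b/m)\,\theta_{k-b-1}.$$
So $\theta_k\ge\big(1-\frac1{m-2b}\big)\theta_{k-1}$, and therefore $\theta_m\ge e^{-1}-O(b/m)$.

Now let $S\subseteq\mathbb Z_m$ be uniformly random, and fix $r$. For $0\le j<b$, consider the event
$$S\cap\{r-j-1,\dots,r-j+b-1\}=\{r-j-1,\,r\}.$$
These events are disjoint, each has probability $1/m$, and each provides a window that meets $S$ exactly in $r$. Condition on the $j$-th event, and list the remaining residues in cyclic order, starting at $r-j+b$. If $S$ contains one of the first $j+1$ of them, and misses no $b$ consecutive ones in the list, then $S$ meets every window. By Harris's inequality, this has probability at least $(1-2^{-j-1})\theta_m$. Summing over $j$ and $r$ gives
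$$\mu\ge(b-1)\theta_m\ge e^{-1}(\log_2n-3)-o(1).$$
Since $3/e<2$, the result follows from (5). ∎

**Proof of Lemma 6.** Put $\mu_j:=\min\{0,z_1,\dots,z_{j-1}\}$. Then $z\in Q_n$ if and only if $-1\le z_j\le1+\mu_j$ for all $j$. Call $j$ a *record* if $z_j<\mu_j$, and fix the set of records, say of size $k$. The record values form a decreasing sequence in $[-1,0)$, and these sequences have volume $1/k!$. They determine all the $\mu_j$, and every other coordinate ranges over the interval $[\mu_j,\mu_j+1]$ of length one. This proves the formula.

The sum is at most $\sum_kn^k/k!^2\le(\sum_kn^{k/2}/k!)^2=e^{2\sqrt n}$. For $k=\lfloor\sqrt n\rfloor\ge2$, its $k$-th term is at least $(k^2-k)^k/k!^2\ge\frac14(k^k/k!)^2$. Stirling's formula now gives the lower bound. ∎

**Proof of Proposition 7.** Number the atoms so that the vectors $\mathbb I_A-\mathbb I_B$ of all judgements lie in $Q_n$. The unit vectors, which express non-negativity, lie in $Q_n$ as well. For each extreme point $p$, choose $n-1$ linearly independent constraint vectors orthogonal to $p$. Let $\hat p$ be the smallest positive multiple of $p$ with integer entries. The vector of signed maximal minors of the chosen vectors is a non-zero integer multiple of $\hat p$.

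Fix an atom $i$. Deleting coordinate $i$ maps $Q_n$ into $Q_{n-1}$. If $p(i)>0$, the images of the chosen vectors and the origin therefore span a simplex $\Delta_p\subseteq Q_{n-1}$ of volume at least $\hat p(i)/(n-1)!$.

These simplices have disjoint interiors. Indeed, a common interior point of $\Delta_p$ and $\Delta_{p'}$ lifts to strictly positive combinations $f$ and $f'$ of the vectors chosen for $p$ and $p'$, with $f-f'=\tau\mathbb I_{\{i\}}$. From $\langle f,p\rangle=0\le\langle f',p\rangle$ we get $\tau\le0$, and by symmetry $\tau=0$. Hence $\langle f,p'\rangle=0$. So $p'$ is orthogonal to all vectors chosen for $p$, and $p'=p$.

Comparing volumes and summing over $i$ gives $\sum_p\hat p(\mathcal X)\le nW_{n-1}$. Thus at most $10W_{n-1}/n$ extreme points have $\hat p(\mathcal X)>n^2/10$. The number of the others is at most
$$\binom{n+\lfloor n^2/10\rfloor}{n}\le\Big(e+\frac{en}{10}\Big)^n.$$
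This is $o(W_{n-1}/n)$, because $e/10<1/e$ and $W_{n-1}\ge(n-1)!\ge(n/e)^n/n$. ∎

**Proof of Lemma 8.** Write $\sigma=\{z:m_{ij}\le z_i-z_j\le m_{ij}+1\text{ for }0\le i<j\le N\}$, where $m_{ij}\in\{-2,-1,0,1\}$, and let
$$D(z):=\sum_{0\le i<j\le N}(z_i-z_j-m_{ij})(z_i-z_j-m_{ij}-1).$$
Then $D=0$ on the vertices of $\sigma$, and $D\ge2$ on all other integer points. The function $g_0:=H+D$ is affine. Its constant term is at least $9N^2$. Since $|2m_{ij}+1|\le3$, each of its other coefficients is at least $4N-3N=N$.

Let $\eta:=1/(4N)$. On the vertices of $\sigma$ we have $|g-g_0|\le\eta$. Every unit vector is a difference of two vertices, so the linear coefficients of $g-g_0$ have absolute value at most $2\eta$. Hence $|g-g_0|\le(4N+1)\eta\le5/4$ on $[-1,1]^N$. It follows that all coefficients of $g$ are positive. On the points of $V_N$ outside $\sigma$,
$$g-h=D+(g-g_0)+(H-h)\ge2-\tfrac54-\tfrac14>0.\qquad∎$$

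**Proof of Lemma 9.** Let $\gamma:=\frac12\ln(1/\rho)$, and choose $\xi_1,\dots,\xi_M$ independently and uniformly. Call a $t$-element set $J\subseteq\{1,\dots,M\}$ *good* if the equations $\langle\xi_j,\delta\rangle=1$, $j\in J$, have a unique solution $\delta$, this solution has Euclidean norm at most $t^2$, and $\langle\xi_j,\delta\rangle\ne1$ for all $j\notin J$.

By (1) with $\varepsilon=1/t$, the matrix with rows $\xi_j$, $j\in J$, has $s_{\min}>t^{-3/2}$ except with probability $C_1/t+\rho^t$. When it does, the solution is unique and has norm at most $t^2$.

If this solution also satisfies the equation of some $j\notin J$, then the square matrix with rows $(\xi_i,1)$, $i\in J\cup\{j\}$, is not invertible. Multiplying its rows by independent uniform signs turns it into a uniform sign matrix. By (1) with $\varepsilon=0$, this event has probability at most $\rho^{t+1}$.

So $J$ fails to be good with probability at most $C_1/t+\rho^t+M\rho^{t+1}$, which is at most $1/2$ for large $t$. For some choice of the $\xi_j$, at least half of the sets $J$ are therefore good. Their solutions are distinct, and we let $P$ consist of them. ∎

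**Proof of Proposition 10.** With $\gamma$ as in Lemma 9, put
$$t:=\lceil\max\{3,1/\gamma\}\ln n\rceil,\qquad\ell:=\lceil\log_2(8t^2)\rceil,\qquad K:=\ell+2t+5,$$
$$N:=n-1-3(K+1),\qquad M:=\lfloor(N+1)/6\rfloor.$$
For large $n$ we have $t\le n/7\le M\le e^{\gamma t}$. Take $\xi_1,\dots,\xi_M$ and $P$ from Lemma 9. The $n$ atoms are, in this order,
$$x_0,x_1,\dots,x_N,\ a_0,b_0,c_0,\ a_1,b_1,c_1,\ \dots,\ a_K,b_K,c_K.$$
We call $a_i,b_i,c_i$ the *auxiliary atoms of level $i$*, and give each of them the *nominal weight* $w(\cdot):=2^i$.

*Step 1: relations between the auxiliary atoms.* The *relations of level $i$* are the vectors
$$d^a_i:=\mathbb I_{\{a_{i-1},b_{i-1}\}}-\mathbb I_{\{a_i\}}\ \ (i\ge1),\qquad d^b_i:=\mathbb I_{\{a_i\}}-\mathbb I_{\{b_i\}},\qquad d^c_i:=\mathbb I_{\{a_i\}}-\mathbb I_{\{c_i\}}.$$
They form a triangular system. For a vector $q$ on the auxiliary atoms, the value $q(a_0)$ and the values $\langle d,q\rangle$ of all relations $d$ can be prescribed freely, and they determine $q$. The nominal weights $w$ are orthogonal to all relations.

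The relations of levels $\ell+1,\dots,\ell+2t$ are called *flexible*, and the others *rigid*. Split the flexible relations into six classes according to their type ($a$, $b$ or $c$) and the parity of their level. Denote the members of class $\nu$ by $d_{\nu,1},\dots,d_{\nu,t}$. Their supports are pairwise disjoint and avoid $a_0$. Hence the vectors
$$u_{\nu,j}:=\sum_{s=1}^t\xi_j(s)\,d_{\nu,s}-\mathbb I_{\{a_0\}}\qquad(1\le\nu\le6,\ 1\le j\le M)$$
have entries in $\{-1,0,1\}$. Each of them vanishes on all the $b_i$ or on all the $c_i$.

Since $6M\le N+1$, we can assign one of these vectors to each residue modulo $N+1$ so that all of them are used. For $v\in V_N$, let $u_v=\mathbb I_{U^+_v}-\mathbb I_{U^-_v}$ be the vector assigned to $v_1+\dots+v_N$, with $U_v^+$ and $U_v^-$ disjoint. The coordinate sums of the vertices of an alcove are $N+1$ consecutive integers. Therefore
$$\text{for every alcove, each }u_{\nu,j}\text{ equals }u_v\text{ for some vertex }v\text{ of that alcove.}\tag{6}$$

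*Step 2: the assessment.* Let $L:=2^{\ell+2t+1}\ge n^4$ and $\Lambda:=\lceil L/N^2\rceil$. Then $n^2\le\Lambda\le2L/N^2$, and $L\le\Lambda H(v)\le26L$ for all $v\in V_N$. The positive and the negative part of a relation of level $i$ both have nominal weight $2^i$. So $w(U_v^+)<L$ and $w(U_v^-)=w(U_v^+)+1$.

Thus $\Lambda H(v)-w(U^+_v)$ is a positive integer below $32L=2^{K+1}$. By binary expansion, it is the nominal weight of a set $Z_v$ disjoint from $U_v^+\cup U_v^-$, consisting only of atoms $b_i$ or only of atoms $c_i$. With $Y_v^\pm:=Z_v\cup U^\pm_v$ we have
$$\mathbb I_{Y_v^+}-\mathbb I_{Y_v^-}=u_v,\qquad|w(Y_v^\pm)-\Lambda H(v)|\le1.\tag{7}$$

The assessment $\mathcal C$ contains, for every rigid relation $d$, the judgement expressing $\langle d,p\rangle\ge0$. For every $v\in V_N$, it also contains the two judgements
$$\big(\{x_0\}\cup\{x_i:v_i=1\},\ \{x_i:v_i=-1\}\cup Y_v^\pm\big).\tag{8}$$
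In the acyclic case, the first event of every judgement precedes the second in our order, so $\mathcal C$ is acyclic.

*Step 3: masses of the auxiliary atoms.* Choose $\delta_1,\dots,\delta_6\in P$. Define $q$ by $q(a_0)=1$, $\langle d,q\rangle=0$ for all rigid $d$, and $\langle d_{\nu,s},q\rangle=\delta_\nu(s)$. Then $q=w$ on the levels up to $\ell$, and
$$|2q(a_{i-1})-q(a_i)|=|\langle d^a_i+d^b_{i-1},q\rangle|\le2t^2\qquad(1\le i\le K).$$
Put $\kappa:=2^{-K}q(a_K)$. Summing a geometric series gives $|q(a_i)-\kappa2^i|\le2t^2$ for all $i$. Hence $|q(y)-\kappa w(y)|\le3t^2$ for every auxiliary atom $y$.

The estimate for $a_\ell$, together with $2^\ell\ge8t^2$, shows that $|\kappa-1|\le1/4$. On the levels above $\ell$, we then have $q\ge\frac34\cdot16t^2-3t^2>0$. So $q$ is positive everywhere. Define
$$h(v):=\frac{\max\{q(Y_v^+),\,q(Y_v^-)\}}{\kappa\Lambda}\qquad(v\in V_N).$$
By (7),
$$|h(v)-H(v)|\le\frac{9t^2(K+1)+\kappa}{\kappa\Lambda}=O\Big(\frac{\log^3n}{n^2}\Big),$$
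uniformly in $v$ and in $\delta_1,\dots,\delta_6$. For large $n$, Lemma 8 therefore applies to $h$.

*Step 4: extreme points.* Choose an alcove $\sigma\subseteq Q_N$, and let $g$ be given by Lemma 8. Extend $q$ to a positive vector $p$ on all atoms by requiring
$$p(x_0)+\sum_{i=1}^Nz_i\,p(x_i)=\kappa\Lambda\,g(z)\qquad(z\in\mathbb R^N).$$
Since $g\ge h$ on $V_N$, the vector $p$ satisfies all judgements (8). It saturates the rigid relations. At each vertex $v$ of $\sigma$, it saturates at least one of the two judgements (8), and it saturates both if $\langle u_v,q\rangle=0$.

Let $p'$ satisfy with equality all the constraints that $p$ saturates. We show that $p'$ is a multiple of $p$. After subtracting $p'(a_0)p$, we may assume that $p'(a_0)=0$.

Suppose that $\langle\xi_j,\delta_\nu\rangle=1$, that is, $\langle u_{\nu,j},q\rangle=0$. By (6), $u_{\nu,j}=u_v$ for a vertex $v$ of $\sigma$, and $p$ saturates both judgements (8) for this $v$. Subtracting the two resulting equations for $p'$ gives
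$$0=\langle u_{\nu,j},p'\rangle=\sum_{s=1}^t\xi_j(s)\langle d_{\nu,s},p'\rangle.$$
For each $\nu$, these vectors $\xi_j$ span $\mathbb R^t$. So $p'$ is orthogonal to all flexible relations, as well as to the rigid ones, and it vanishes on the auxiliary atoms. The affine function $p'(x_0)+\sum_iz_ip'(x_i)$ then vanishes on all vertices of $\sigma$, whence $p'=0$. Thus $p$ normalises to an extreme point of $\mathcal M_{\mathcal C}$.

*Step 5: counting.* The extreme point determines $p$, because $p(a_0)=1$. In turn, $p$ determines $\delta_1,\dots,\delta_6$, $h$ and $g$. It also determines $\sigma$, whose vertices are the points of $V_N$ where $g=h$. Hence
$$|\operatorname{ext}(\mathcal M_{\mathcal C})|\ge W_N|P|^6\ge2^{-6}\,W_N\Big(\frac n{7t}\Big)^{6t}.$$
Since $Q_n\subseteq Q_N\times[-1,1]^{n-N}$, we have $W_n\le(2n)^{n-N}W_N$, where $n-N=6t+3\ell+19$. Consequently,
$$|\operatorname{ext}(\mathcal M_{\mathcal C})|\ge2^{-6}\,(14t)^{-6t}\,(2n)^{-3\ell-19}\,W_n.$$
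As $t=O(\log n)$ and $\ell=O(\log\log n)$, the right-hand side is at least $n^{-C\log\log n}W_n$ for a suitable constant $C$. ∎
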